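# Frequency and Caution in Limit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study computable learners that read a text of a language and must describe this language correctly in at least a fraction $p$ of their guesses. For functions, Podnieks and Pitt showed that learning power changes only at $p=1,\frac12,\frac13,\dots$, and that frequency, success probability and team size are interchangeable. We determine the entire frequency hierarchy for behaviourally correct learning of languages and find that neither statement carries over. Learning power changes exactly at $1$, at $\frac12,\frac25,\frac38,\dots,\frac{k}{3k-1},\dots$, and at every real number in $(0,\frac13]$.

The same thresholds govern target cautious and infinitely cautious learners. For cautious and finitely cautious learners, the thresholds are $1$ and every real number in $(0,\frac12]$. The main tool is a pebble game, which also decides all inclusions between list learning criteria. Finally, we construct a class that is learnable with two guesses at a time, but by no finite team and with no positive success probability. Hence the decomposition theorem for list identification fails for computable learners.

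**Keywords:** inductive inference, behaviourally correct learning, frequency identification, list identification, cautious learning

## 1. Introduction

In the model of Gold (1967), a computable learner reads a *text*, that is, an enumeration of an unknown computably enumerable language. After each datum it guesses a program enumerating that language. Having seen $4,16,64$, it might guess the powers of four or the even numbers. If the first guess is too small, some later datum exposes it. If the second is too large, no datum ever does. Learning is *behaviourally correct* ($\mathbf{Bc}$) if, on every text, all but finitely many guesses enumerate the target, see Case and Lynes (1982) and Osherson and Weinstein (1982).

One response to this asymmetry is to forbid retreats. A *cautious* learner ($\mathbf{Caut}$) never passes from a guess to a proper subset of it at any later time, see Osherson et al. (1982). Kötzing and Palenta (2016) introduced three weaker forms. They forbid only retreats to finite sets ($\mathbf{Caut_{Fin}}$), only retreats to infinite sets ($\mathbf{Caut}_\infty$), or only guessing a proper superset of the target ($\mathbf{Caut_{Tar}}$). We write $\mathbf T$ for no restriction. Doskoč and Kötzing (2020) proved that these five options give just two levels of $\mathbf{Bc}$-learning power. Their *forward verification* lets a hypothesis enumerate an element only after other hypotheses have confirmed it. They asked what such methods yield for other learning criteria.

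We consider learners that keep rival hypotheses alive forever. A learner succeeds with *frequency* $p$ ($\mathbf{Freq}_p$) if its correct guesses have lower density at least $p$ on every text, a notion going back to Podnieks (1974). For total functions it is fully understood, see Pitt (1989) and also Kinber and Zeugmann (1991). If $\frac1{n+1}<p\le\frac1n$, then frequency $p$, success probability $p$, and a team of $n$ learners of which one must succeed are equally powerful. A similar picture has emerged for languages when learners need not be computable. Charikar et al. (2025) show that a countable class is learnable with lists of $n$ guesses if and only if it is a union of $n$ learnable classes.

For computable language learners much less is known. Jain and Sharma (1996) showed that probability and teams behave irregularly under syntactic convergence, see also the survey of Ambainis (2001). Under semantic convergence, a majority vote shows that every frequency above $\frac12$ gives just $\mathbf{Bc}$. To our knowledge, the hierarchy below that point has not been determined.

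We determine it completely, for all five restrictions. In each case we give a set of *thresholds* such that two frequencies $q<p$ differ in power exactly if the interval $[q,p)$ contains a threshold, see Figure 1.

| Setting | Thresholds |
|---|---|
| Functions (Podnieks; Pitt) | $1,\frac12,\frac13,\frac14,\dots$ |
| Languages with $\mathbf T$, $\mathbf{Caut}_\infty$ or $\mathbf{Caut_{Tar}}$ | $1,\frac12,\frac25,\frac38,\frac4{11},\dots$ and all of $(0,\frac13]$ |
| Languages with $\mathbf{Caut_{Fin}}$ or $\mathbf{Caut}$ | $1$ and all of $(0,\frac12]$ |

*Figure 1: The frequency hierarchies. The last two rows are Theorems 7 and 10.*

For example, a learner that is right $41\%$ of the time can always be replaced by one that is right half of the time. At $40\%$ no improvement is possible in general. For cautious learners, even $49\%$ cannot in general be improved. Moreover, the five restrictions have five different powers at every frequency $p\le\frac12$, see Corollary 11.

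The link to probability and teams breaks as well. Theorem 12 gives a class that is learnable with lists of two guesses, and hence with frequency $\frac12$, but not with any positive success probability. In particular, it is not a finite union of learnable classes.

The hierarchy comes from a game in which pebbles move up a growing partial order. Games of this kind occur in the work of Solovay (1977) and Vereshchagin (2007) on randomly enumerated sets, and in the on-line chain partitions of Felsner (1997). Shekhovtsov and Zakharov (2023) transfer such enumeration bounds from finite to infinite sets, and Kummer (1994) uses finite games to compare teams of finite learners. Here we show that our game captures learning from text exactly, and we find the optimal ratios in it.

Section 2 treats the game and the unrestricted hierarchy, Section 3 cautious learners, and Section 4 probabilistic learners. Formal definitions and the diagonal constructions are in the appendices.

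## 2. Frequency Bc-Learning

All learning is from text with full information, so we drop the customary prefix $\mathbf{TxtG}$. Square brackets denote the collection of classes learnable under a criterion. We begin with the known results against which ours are to be read. They are Theorem 6, Corollary 14 and the final chain of inclusions in the proof of Theorem 12 of Doskoč and Kötzing (2020).

**Theorem 1 (Doskoč and Kötzing, 2020)** *We have*
$$[\mathbf{CautBc}]=[\mathbf{Caut_{Fin}Bc}]=[\mathbf{Caut_{Tar}Bc}]\subsetneq[\mathbf{Caut}_\infty\mathbf{Bc}]=[\mathbf{Bc}].$$
*Moreover, a class is in $[\mathbf{CautBc}]$ if it has a $\mathbf{Bc}$-learner that is target cautious on its finite members.*

We also use *list learners*. A $\mathbf{List}(m,n)$-learner outputs $n$ guesses at each step. From some point on, at least $m$ of them must be correct, and their positions may change from step to step. Reading out one list after the other shows $[\mathbf{List}(m,n)]\subseteq[\mathbf{Freq}_{m/n}]$.

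### 2.1. A Pebble Game

Let $1\le m\le n$ and $1\le m'\le n'$. In the game $G(m,n;m',n')$, the *Builder* has $n$ pebbles and the *Follower* has $n'$ pebbles. All start on vertex $0$. Round $j=1,2,\dots$ has two steps.

1. The Builder moves $m$ of his pebbles to a new vertex $j$. This vertex lies above the vertices those pebbles came from and above everything below them. We write $i\prec j$ if $j$ lies above $i$.
2. The Follower moves $m'$ of her pebbles to $j$, all from vertices below $j$. If she cannot, she loses.

The Follower wins if she never loses. Intuitively, pebbles are hypotheses, and a vertex is a finite set on which $m$ hypotheses agree. Since enumerated elements cannot be withdrawn, pebbles only move upwards.

The game has finitely many relevant states. For each pebble of the Follower, record the set of the Builder's pebbles lying on or above its vertex. When the Builder moves a set $J$, she may move exactly those pebbles whose record meets $J$. The records of the moved pebbles become $J$, and the other records meeting $J$ are enlarged by $J$. This is a finite safety game. Hence we can decide the winner and compute a winning strategy from the parameters. If the Builder wins, he does so within a bounded number of rounds.

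For a set $D$ of vertices, let $\mu(D)$ be the number of the Builder's pebbles on $D$ divided by $m$. Let $\lambda(D)$ be the number of the Follower's pebbles on $D$ divided by $m'$. Thus each player moves one *unit* per round, and the total masses are $M=n/m$ and $M'=n'/m'$. A *down-set* is a set of vertices closed downwards under $\prec$. It is *proper* if it omits some vertex.

**Lemma 2** *If $M<2$, the Follower wins $G(m,n;1,1)$. If $k\ge1$ and $M<3-\frac1{k+1}$, she wins $G(m,n;k,3k-1)$.*

**Proof** If $M<2$, each new vertex lies above the previous one, which proves the first claim.

For the second claim, note that a maximal vertex other than $0$ carries exactly one unit of each player. As $M<3$, there are at most two maximal vertices. Put
$$\eta=3-M>\tfrac1{k+1},\qquad \psi(u)=1+\tfrac1k\left\lfloor\tfrac{u-1}{\eta}\right\rfloor .$$
Since $(M-2)/\eta=1/\eta-1<k$, we have $\psi(M-1)\le 2-\frac1k=M'-1$. The Follower maintains two invariants, which hold vacuously at the start.

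* **(I1)** Every proper down-set $D$ with $\mu(D)\ge1$ satisfies $\lambda(D)\ge\psi(\mu(D))$.
* **(I2)** If there are two maximal vertices, they can be named $x,y$ so that each of her pebbles lies on $y$, on $x$, or below $x$.

Consider a round with old vertex set $P$ and new vertex $v$. Write $\mu,\lambda$ for the masses before the round and $\mu',\lambda'$ for those after it.

Whatever legal move she makes, a proper down-set $D\ni v$ has the masses that $D\setminus\{v\}$ had before. The down-set $P$ has masses $M-1$ and $M'-1$. Both satisfy (I1). On proper down-sets of $P$ we have $\mu'\le\mu$. So we need only check those from which she removes pebbles. In the first round there are none. Afterwards, there are three cases.

*Case 1: $v$ is above no maximal vertex of $P$.* Then $P$ has a single maximal vertex $z$. The vertices below $v$ form a proper down-set with $\mu\ge1$. By (I1) she has a unit there, which she moves. Every proper down-set of $P$ omits $z$ and $v$, so it has $\mu'\le M-2<1$. Invariant (I2) holds with $x=z$ and $y=v$.

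*Case 2: $v$ is above exactly one maximal vertex $z$ of $P$.* She moves her unit from $z$. A proper down-set of $P$ containing $z$ omits another maximal vertex as well as $v$, so again $\mu'\le M-2<1$. Invariant (I2) persists with $v$ in the role of $z$.

*Case 3: $v$ is above two maximal vertices $x,y$, named as in (I2).* Now $v$ is the only maximal vertex, so (I2) becomes vacuous. She will move mass $t$ from $x$ and mass $1-t$ from $y$.

For a proper down-set $D$ of $P$ with $\mu'(D)\ge1$, let $s(D)=\lambda(D)-\psi(\mu'(D))$. This is a non-negative multiple of $\frac1k$. She needs $t\le s(E)$ for all such down-sets $E\ni x$, and $1-t\le s(F)$ for all such down-sets $F\ni y$. It suffices to show $s(E)+s(F)\ge1$ for every such pair. She can then take for $t$ the minimum of $1$ and all values $s(E)$.

We have $y\notin E$, so (I2) gives $\lambda(E)=2-\frac1k$. Furthermore, $E\cup F=P$ and $E\cap F\subseteq F\setminus\{y\}$. Therefore
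$$(\mu'(E)-1)+(\mu'(F)-1)=M-3+\mu'(E\cap F)\le(\mu(F)-1)-\eta .$$
Dividing by $\eta$, rounding down and applying (I1) to $F$, we get
$$\psi(\mu'(E))+\psi(\mu'(F))\le\psi(\mu(F))+1-\tfrac1k\le\lambda(F)+\lambda(E)-1 ,$$
as required. ■

A single strategy of the Builder shows that no other saving is possible.

**Lemma 3** *Let $M=n/m$ be at least $3$ or equal to $3-\frac1k$ for some $k\ge1$, and let $M^*<M$. There is an $N$ such that the Builder wins every game $G(m,n;m',n')$ with $n'/m'\le M^*$ within $N$ rounds.*

**Proof** The Builder maintains a down-set $A$, initially $\{0\}$. Call $\mu(A)-\lambda(A)$ the *gap*. It starts at $M-M'>0$ and can never exceed $\mu(A)$. He uses two operations.

*Draw.* If $\mu(A)\ge1$, he moves a unit from $A$ to a new vertex $u$. The Follower must also take her unit from $A$, so the gap is unchanged. The set $A\cup\{u\}$ is a down-set.

*Refill.* Suppose that the draw creating $u$ has just left $a=\mu(A)<1$. He creates a vertex $w$ with mass $a$ from $u$ and mass $1-a$ from outside $A\cup\{u\}$. This is possible as $M\ge2$. Now $\mu(u)=1-a$ and $\mu(A\cup\{u\})=1$.

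If the Follower's answer leaves $\lambda(A\cup\{u\})<1$, he moves the unit on $A\cup\{u\}$ and wins. Otherwise $\lambda(u)\ge1-\lambda(A)$. He then replaces $A$ by the down-set $A^+$ of all vertices except $u$ and $w$. We have $\mu(A^+)=a+M-2$ and
$$\mu(A^+)-\lambda(A^+)=M-M'+\lambda(u)-\mu(u)\ge M-M'+a-\lambda(A).$$
As $\lambda(A)$ did not increase in this round, the gap has grown by at least $M-M'$.

If $M\ge3$, every refill permits another draw, and at most $M$ draws occur in a row. The gap stays at most $M$, so at most $M/(M-M^*)$ refills can be completed.

If $M=3-\frac1k$, two draws leave $\mu(A)=1-\frac1k$. Each refill followed by a draw lowers this by $\frac1k$. After $k-1$ such pairs we would have $\mu(A)=0$ and a positive gap. So the Follower has lost by then. ■

### 2.2. Mutual Verification and the Hierarchy

We first turn a strategy of the Follower into an operation on hypotheses. As in forward verification, nothing is enumerated without confirmation. Here a group of $m$ hypotheses confirms one another, and each confirmation is a move of the Builder.

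> **Algorithm 1: Mutual Verification**
>
> **Parameter:** A winning strategy of the Follower in $G(m,n;m',n')$.
> **Input:** Indices $e_0,\dots,e_{n-1}$ and a non-empty family $\mathcal J$ of $m$-element subsets of $\{0,\dots,n-1\}$.
> **Semantic Output:** Sets $W_{f_0},\dots,W_{f_{n'-1}}$.
> **Initialization:** $c_i\leftarrow0$ for all $i<n$.
>
> For $s=1,2,\dots$:
> 1. Let $J$ be the next member of $\mathcal J$ in cyclic order, and let $A=\bigcup_{i\in J}W_{e_i}^{c_i}$.
> 2. If $A\subseteq W_{e_i}^s$ for all $i\in J$, play $J$ as the Builder's move, label the new vertex with $A$, and set $c_i\leftarrow s$ for $i\in J$. Enumerate $A$ into $W_{f_k}$ for each pebble $k$ that the Follower moves.

**Lemma 4** *The indices $f_k$ can be computed from the parameters and the input, and they satisfy the following.*

(i) *If $J\in\mathcal J$ and $W_{e_i}=L$ for all $i\in J$, then $W_{f_k}=L$ for at least $m'$ values of $k$.*

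(ii) *Each $W_{f_k}$ is contained in some $W_{e_i}$. If it is infinite, there is a $J\in\mathcal J$ with $W_{f_k}=W_{e_i}$ for all $i\in J$.*

**Proof** Computability follows from the S-m-n Theorem. Label vertex $0$ with $\emptyset$. The label under the Builder's pebble $i$ is always contained in $W_{e_i}^{c_i}$. Hence labels increase along $\prec$, and $W_{f_k}$ is the union of an increasing sequence of labels.

When $i$ moves, the new label lies between $W_{e_i}^{c_i}$, for the old value of $c_i$, and $W_{e_i}$. Thus $W_{f_k}=W_{e_i}$ whenever $i$ and $k$ move together infinitely often. If $k$ moves infinitely often, it does so together with some fixed $J$. Otherwise $W_{f_k}$ is a single label. This gives (ii).

For (i), some $i\in J$ moves infinitely often. Otherwise the counters of $J$ would stabilize, and the test for $J$ would eventually succeed again. Some fixed set of $m'$ pebbles of the Follower then moves together with $i$ infinitely often. ■

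Algorithm 1 ignores the data. One might expect a learner to do better by comparing hypotheses with the text, as is done for functions. The next lemma rules this out. We call a learner *exclusive* on an infinite language $L$ if, on data from $L$, it guesses no infinite set other than $L$. Such a learner satisfies both $\mathbf{Caut_{Tar}}$ and $\mathbf{Caut}_\infty$ on $L$.

**Lemma 5** *Let $g_0,g_1,\dots$ be uniformly computable total functions mapping each non-empty sequence $\tau$ to a list of $\ell(\tau)$ indices. Let $r$ be computable with $1\le r(\tau)\le\ell(\tau)$. Suppose that, for some $N$, the Builder wins all games $G(m,n;r(\tau),\ell(\tau))$ within $N$ rounds. Then there are infinite languages $L_e$ and set-driven learners $h_0,\dots,h_{n-1}$ such that, for every $e$,*

(i) *all $h_i$ are exclusive on $L_e$, and at least $m$ of them $\mathbf{Bc}$-learn $L_e$;*

(ii) *some text of $L_e$ has infinitely many initial segments $\tau$ for which fewer than $r(\tau)$ entries of $g_e(\tau)$ are correct.*

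The proof, in Appendix B, plays successive rounds with different candidate languages that all contain the same data $\tau$. For lists, the two lemmas give a complete answer.

**Theorem 6** *We have $[\mathbf{List}(m,n)]\subseteq[\mathbf{List}(m',n')]$ if and only if the Follower wins $G(m,n;m',n')$. In particular, this inclusion is decidable.*

**Proof** If the Follower wins, apply Lemma 4 to each list, with $\mathcal J$ containing all $m$-element sets. If the Builder wins, apply Lemma 5 to an enumeration of all list learners, with $\ell=n'$ and $r=m'$. ■

We now come to the main result. Let
$$\Theta=\{1\}\cup\left\{\tfrac{k}{3k-1}:k\ge1\right\}\cup\left(0,\tfrac13\right].$$

**Theorem 7** *Let $\delta\in\{\mathbf T,\mathbf{Caut}_\infty,\mathbf{Caut_{Tar}}\}$ and $0<q<p\le1$. Then*
$$[\delta\mathbf{Freq}_q]=[\delta\mathbf{Freq}_p]\iff[q,p)\cap\Theta=\emptyset .$$

**Proof** The inclusion $[\delta\mathbf{Freq}_p]\subseteq[\delta\mathbf{Freq}_q]$ is trivial.

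*Separation.* If $[q,p)$ meets $\Theta$, it contains a rational $m/n\in\Theta\setminus\{1\}$. Choose a rational $\rho$ with $m/n<\rho<p$. Let $g_e(\tau)$ list the guesses of the $e$-th learner on the $|\tau|$ proper initial segments of $\tau$, and let $r(\tau)=\lceil\rho|\tau|\rceil$. By Lemma 3 with $M^*=1/\rho$, Lemma 5 applies.

The learner that follows $h_{t\bmod n}$ at time $t$ is exclusive and has frequency at least $m/n$ on each $L_e$. The $e$-th learner has frequency at most $\rho$ on some text of $L_e$. Hence $\{L_e:e\in\mathbb N\}$ is in $[\delta\mathbf{Freq}_q]\setminus[\mathbf{Freq}_p]$.

*Simulation.* If $[q,p)$ misses $\Theta$, then $q>\frac13$, and the least member of $\Theta$ that is at least $q$ is at least $p$. Write it as $m'/n'$, where $(m',n')$ is $(1,1)$ or $(k,3k-1)$. Choose a rational $\rho<q$ with $\rho>\frac12$ in the first case and $\rho>\frac{k+1}{3k+2}$ in the second. By Lemma 2, the Follower wins $G(\lceil\rho n\rceil,n;m',n')$ for every $n$.

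Let $h$ be a $\delta\mathbf{Freq}_q$-learner. For $j\ge1$, the $j$-th *window* consists of an early part $[(2j)!,(2j+1)!)$ and a late part $[(2j+1)!,(2j+2)!)$ of the time axis. Apply Lemma 4 to the $n$ guesses of $h$ in this window. Here $m=\lceil\rho n\rceil$, and $\mathcal J$ consists of the $m$-element sets meeting both parts. At time $t$, the new learner $h'$ outputs entry $t\bmod n'$ of the list obtained from the last completed window. Before the first window is complete, it guesses $\emptyset$.

Fix a text of a language learned by $h$. The correct guesses of $h$ have lower density at least $q>\rho$, and $i!/(i+1)!\to0$. So almost every window contains at least $m$ correct guesses, with at least one in each part. By Lemma 4 (i), almost every list has $m'$ correct entries. Only $o(t)$ lists are used up to time $t$. Hence $h'$ has frequency at least $m'/n'\ge p$.

Each guess of $h'$ is contained in a guess of $h$ on the same text, so $\mathbf{Caut_{Tar}}$ is preserved. Suppose now that $h'$ guesses an infinite set $X$ and later an infinite set $Y$. By Lemma 4 (ii), $h$ guesses $X$ in the early part of some window, and $Y$ in the late part of the same or a later window. So $\mathbf{Caut}_\infty$ is preserved too. ■

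**Corollary 8** *We have $[\mathbf{Freq}_p]=[\mathbf{List}(1,2)]$ exactly for $\frac25<p\le\frac12$. For $n\ge4$, we have $[\mathbf{List}(1,n)]\subsetneq[\mathbf{Freq}_{1/n}]$.*

**Proof** For $\frac25<p\le\frac12$, the simulation above produces lists of length two. Theorem 7 excludes all other $p$.

For the second claim, Theorem 6 shows that it suffices for the Builder to win $G(12,12n;1,n)$. He creates $n$ incomparable vertices, each of which receives one pebble of the Follower. He then takes three pebbles from each of four of them, and she must vacate one of these four. Next he takes four pebbles from each of the other three, and she must vacate another. The two vacated vertices hold $9+5\ge12$ of his pebbles, and he wins by moving twelve of them. ■

## 3. Cautious Frequency Learning

In Lemma 2 the Follower keeps pebbles in reserve on low vertices. These are unfinished hypotheses, and they may remain finite subsets of the target. Once a finitely cautious learner has been correct, it may no longer make such guesses. Every hypothesis must then commit to an element beyond the data. This removes all savings below $\frac12$.

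**Lemma 9**

(i) *If $m/n\le\frac12$ and $p>m/n$, then $[\mathbf{CautFreq}_{m/n}]\not\subseteq[\mathbf{Caut_{Fin}Freq}_p]$.*

(ii) *For every $p>0$, there is a class of infinite languages that has an exclusive $\mathbf{Freq}_{1/2}$-learner and is not in $[\mathbf{Caut_{Fin}Freq}_p]$.*

The proof is in Appendix C. Together with Theorem 1, it yields the second hierarchy.

**Theorem 10** *Let $\delta\in\{\mathbf{Caut},\mathbf{Caut_{Fin}}\}$ and $0<q<p\le1$. Then $[\delta\mathbf{Freq}_q]=[\delta\mathbf{Freq}_p]$ if and only if $q>\frac12$.*

**Proof** If $q\le\frac12$, apply Lemma 9 (i) to a rational $m/n\le\frac12$ in $[q,p)$.

Let $q>\frac12$, and let $h$ be a $\delta\mathbf{Freq}_q$-learner. It is correct infinitely often, so it is target cautious on finite targets. The simulation in Theorem 7 with $(m',n')=(1,1)$ gives a $\mathbf{Bc}$-learner whose guesses are contained in guesses of $h$. By Theorem 1, the class is in $[\mathbf{CautBc}]\subseteq[\delta\mathbf{Freq}_p]$. ■

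Thus the two levels of Theorem 1 persist for all frequencies above $\frac12$. From $\frac12$ downwards, none of its equalities survives.

**Corollary 11** *For $0<p\le\frac12$, the collections $[\delta\mathbf{Freq}_p]$ for $\delta\in\{\mathbf T,\mathbf{Caut}_\infty,\mathbf{Caut_{Tar}},\mathbf{Caut_{Fin}},\mathbf{Caut}\}$ are pairwise different.*

**Proof** Let $\mathcal A$ consist of $\mathbb N$ and all sets $\mathbb N\setminus\{x\}$. Let $\mathcal B$ consist of $\mathbb N$ and all finite sets. Both are learned with frequency $\frac12$ by alternating between $\mathbb N$ and a second guess. For $\mathcal A$ this guess omits just the least unseen number, and for $\mathcal B$ it is the set of data seen.

Any learner for either class guesses $\mathbb N$ on some finite sequence, which extends to a text of a smaller member. Hence $\mathcal A$ is learnable exactly under $\mathbf T$ and $\mathbf{Caut_{Fin}}$, and $\mathcal B$ exactly under $\mathbf T$ and $\mathbf{Caut}_\infty$. This separates all pairs except $\mathbf{Caut_{Tar}}$ and $\mathbf{Caut}$, which Lemma 9 (ii) separates. ■

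## 4. When Two Guesses Beat Randomization

A team of two learners yields a list of length two in which one position is eventually always correct. In a general list, the correct position may keep changing. For functions this freedom adds nothing. For languages, no team size and no success probability makes up for it.

**Theorem 12** *There is a class $\mathcal L$ of infinite languages with a set-driven $\mathbf{List}(1,2)$-learner and an exclusive $\mathbf{Freq}_{1/2}$-learner such that, for every $p>0$, no probabilistic learner $\mathbf{Bc}$-learns $\mathcal L$ with probability $p$. In particular, $\mathcal L$ is not a finite union of classes in $[\mathbf{Bc}]$.*

The proof, in Appendix D, nests candidate languages. Each candidate tries to make a given set of coin sequences predict an element, which an enclosing candidate then omits. To resist, a probabilistic learner needs a new portion of its probability at every depth. The list learner manages with two positions, because only one of them ever contains the omitted element.

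## 5. Conclusion and Future Work

We have determined the frequency hierarchy of behaviourally correct language learning, without restriction and under each of the four forms of caution. We have also shown that inclusions between list criteria are decidable, and that neither lists nor frequency can be reduced to teams or probability. Frequency can be improved between $\frac13$ and $\frac12$ because unfinished hypotheses can be held in reserve, and forbidding retreats to finite sets takes this possibility away.

Corollary 8 leaves open whether $[\mathbf{Freq}_{1/3}]=[\mathbf{List}(1,3)]$. We also do not know whether $[\mathbf{Caut_{Tar}Freq}_p]\subseteq[\mathbf{Caut}_\infty\mathbf{Freq}_p]$ for $p\le\frac12$. Finally, our hierarchies are witnessed by classes built through diagonalization, and it would be interesting to find the thresholds for uniformly decidable families.

## Appendix A. The Formal Setting

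### A.1. Preliminaries

Let $W_e$ be the $e$-th computably enumerable set and $W_e^s$ the finite part enumerated within $s$ steps. A *text* of $L$ is a map $T\colon\mathbb N\to\mathbb N\cup\{\#\}$ whose set of numerical values, $\mathrm{content}(T)$, is $L$. Its initial segment of length $t$ is $T[t]$. Contents of finite sequences are defined in the same way.

A *learner* is a computable function $h$ from finite sequences to indices. It is *set-driven* if its output depends only on the content of its input. For a text $T$ of $L$, put $H_t=W_{h(T[t])}$. We use the following conditions.

$$\begin{aligned}
\mathbf{Bc}&:\quad H_t=L\text{ for almost all }t,\\
\mathbf{Freq}_p&:\quad \liminf_{t\to\infty}\tfrac1t\,|\{s<t:H_s=L\}|\ge p,\\
\mathbf{Caut}&:\quad \text{there are no }s<t\text{ with }H_t\subsetneq H_s,\\
\mathbf{Caut_{Fin}}&:\quad \text{there are no }s<t\text{ with }H_t\subsetneq H_s\text{ and }H_t\text{ finite},\\
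\mathbf{Caut}_\infty&:\quad \text{there are no }s<t\text{ with }H_t\subsetneq H_s\text{ and }H_t\text{ infinite},\\
\mathbf{Caut_{Tar}}&:\quad \text{there is no }t\text{ with }L\subsetneq H_t.
\end{aligned}$$

Juxtaposition denotes conjunction. A learner learns a class if the conditions hold on every text of every member.

Allowing partial learners changes nothing, since an index can wait for the learner's computation and then simulate its result. For the same reason, there is a uniformly computable sequence of total learners that contains every learner up to the sets guessed. This also holds for list learners of a fixed length.

A *probabilistic learner* is a partial computable function $g^\omega$ with access to a sequence $\omega\in\{0,1\}^{\mathbb N}$ of fair coin tosses. It $\mathbf{Bc}$-learns a class with probability $p$ if, for every text $T$ of every member $L$, with probability at least $p$ almost all values $g^\omega(T[t])$ are defined and are indices of $L$. A set of coin sequences is *clopen* if it is determined by finitely many tosses.

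### A.2. Nested Calls

The constructions for Lemma 5 and Theorem 12 use recursive procedures with the following conventions. A *fresh* number is one not created before. Fresh numbers carry the parameters of the construction as a tag, so different constructions use disjoint sets.

A *call* $\alpha$ receives a finite sequence as input and appends a fresh number, its *marker*. The result is its initial sequence $\sigma_\alpha$, whose content we denote by $B_\alpha$. Afterwards $\sigma_\alpha$ is only extended, and $V_\alpha$ denotes its current content. A call may start a subcall with input $\sigma_\alpha$. It then waits and leaves $\sigma_\alpha$ unchanged until the subcall returns. When a call returns, it ends together with all its descendants.

Every living call, waiting or not, also runs a *search*. At stage $s$, the searches are checked using $s$ steps of the relevant computations. If any succeed, the outermost successful call returns. Then the innermost living call executes its next instruction.

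In both procedures, numbers are only created or passed between a call and its descendants. Induction on stages therefore gives the following.

> **(∗)** Every number in $V_\beta$, or in a sequence returned by $\beta$, occurs in the input of $\beta$ or was created during the life of $\beta$.

In both procedures the nesting depth is bounded and the outermost call never returns. So there is an innermost call $\alpha$ that lives forever, the *survivor*. All its subcalls return, and its ancestors never act after it starts. Thus $V_\beta$ stays finite for every $\beta\ne\alpha$, and only $\alpha$ and its descendants ever contain the marker of $\alpha$.

## Appendix B. Omitted Proofs of Section 2

**Proof of Lemma 5** For each $\tau$, exhaustive search yields a strategy with which the Builder wins $G(m,n;r(\tau),\ell(\tau))$ within $N$ rounds. A *match at $\tau$* is a partial play of this game in which he follows that strategy, together with a *test number* $x_j$ for each round $j$ begun.

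List all $m$-element subsets of $\{0,\dots,n-1\}$, and repeat this list $N$ times. Let $d$ be the total length. Calls have levels $1,\dots,d$. For a call $\alpha$ of level $l$, let $J_\alpha$ be the $l$-th set in the sequence.

*The construction.* Fix $e$, and start a call of level $d$ with empty input. A call $\alpha$ repeats the following steps.

1. If its level is $1$, it opens a new match at $\tau=\sigma_\alpha$. Otherwise it starts a subcall of the next lower level and waits for it to return a match. The sequence $\tau$ of that match extends $\sigma_\alpha$.
2. If the Builder's next move in this match is not $J_\alpha$, it returns the match unchanged.
3. Otherwise it plays $J_\alpha$, creates a fresh test number $x$ for this round, and sets $\sigma_\alpha\leftarrow\tau x$. The match is now *pending* at $\alpha$.
4. While some descendant $\beta$ of $\alpha$ has $J_\beta\cap J_\alpha\ne\emptyset$, $B_\beta\subseteq V_\alpha$ and $V_\beta\not\subseteq V_\alpha$, it appends the elements of $V_\beta$ to $\sigma_\alpha$.

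The search of $\alpha$ looks for an *answer* to any of its pending matches. Suppose such a match is at $\tau$ and in round $j$. An answer at stage $s$ is a set of $r(\tau)$ positions of $g_e(\tau)$ whose entries $f$ satisfy
$$x_j\in W_f^s\qquad\text{and}\qquad x_i\notin W_f^s\ \text{ for all rounds } i<j \text{ with } i\not\prec j .$$
If an answer is found, it is recorded as the Follower's move and $\alpha$ returns that match. This move is legal. Indeed, a position used in an earlier round $i$ has already enumerated $x_i$, so it can be used again only if $i\prec j$.

A match that passes through one full copy of the list of subsets completes at least one round. A match returned at level $d$ would thus have $N$ legally completed rounds, which is impossible. So there is a survivor $\alpha$, and it executes step 3 infinitely often. Let $T$ be the limit of $\sigma_\alpha$, and let $L_e=\mathrm{content}(T)$. This language is infinite, and the matches pending at $\alpha$ are at infinitely many initial segments of $T$.

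*Claim.* Let $\alpha_1,\dots,\alpha_j$ be the calls that played rounds $1,\dots,j$ of a match. If $i<j$ and $x_i$ ever enters $V_{\alpha_j}$, then $i\prec j$.

We use induction on $j$ and consider the moment at which $x_i$ enters. The call $\alpha_j$ started before $x_i$ was created, and the sequence of this match was also fixed before then. By (∗), a sequence returned by a later subcall contains $x_i$ only if $V_{\alpha_j}$ already does. So $x_i$ enters in step 4, through a descendant $\beta$ with $x_i\in V_\beta\setminus B_\beta$.

By (∗), $\beta$ was alive when $x_i$ was created. Hence it is $\alpha_i$ or lies strictly between $\alpha_i$ and $\alpha_j$. The calls in between were then waiting for this very match, and those that returned it in step 2 never acquired $x_i$. So $\beta=\alpha_k$ for some $k$ with $i\le k<j$. By induction, $i=k$ or $i\prec k$. Since $J_{\alpha_k}$ meets $J_{\alpha_j}$, we also have $k\prec j$. This proves the claim.

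*Proof of (ii).* Consider a match at $\tau$ that is pending at the survivor in round $j$. The language $L_e$ contains $x_j$. By the claim, it contains no earlier $x_i$ with $i\not\prec j$. If $r(\tau)$ entries of $g_e(\tau)$ were correct, they would form an answer at every sufficiently late stage, and the survivor would return. So fewer are correct.

*Proof of (i).* Using the final values of the sets $V_\beta$, define
$$W_{h_i(D)}=\bigcup\{V_\beta: i\in J_\beta\text{ and }B_\beta\subseteq D\subseteq V_\beta\},$$
where $\beta$ ranges over the calls of all the constructions. These sets are uniformly enumerable. Only finitely many calls contribute to each, because $D$ must contain their markers.

Let $i\in J_\alpha$ and $B_\alpha\subseteq D\subseteq L_e$. Then the survivor contributes $L_e$. Any other contributing call $\beta$ contains the marker of $\alpha$, so it is a descendant of $\alpha$. It satisfies $B_\beta\subseteq L_e$ and $i\in J_\beta\cap J_\alpha$, so step 4 eventually puts $V_\beta$ into $L_e$. Hence $W_{h_i(D)}=L_e$, and $h_i$ learns $L_e$.

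For all other $i$ and $D\subseteq L_e$, the survivor does not contribute and the guess is finite. So every $h_i$ is exclusive on $L_e$. ■

## Appendix C. Omitted Proofs of Section 3

**Proof of Lemma 9** (i) Choose a rational $\rho$ with $m/n<\rho<p$. Then there is a rational $\varepsilon>0$ with
$$(1-\rho)\frac{m}{n-m}+\varepsilon<\rho. \tag{1}$$

*The construction.* Against the $e$-th learner $g$, we extend a sequence $\sigma$, initially empty, in phases with increasing numbers $b$. Phase $b$ has *marks* $\langle e,b,i\rangle$ for $m\le i<n$ and a *tail* of elements $\langle e,b,i\rangle$ for $i\ge n$. Let $T_b$ be the current $\sigma$ followed by the tail.

In phase $b$ we enumerate $\mathrm{content}(T_b)$ into a set $U_b$. Meanwhile, we search for an initial segment $\tau$ of $T_b$ properly extending $\sigma$, and for witnesses
$$y_t\in W_{g(\tau[t])}\setminus\mathrm{content}(\tau).$$
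We require a witness for at least a fraction $1-\varepsilon$ of the times $t<|\tau|$. For at least a fraction $\rho$ of the times $t<|\tau|$, the witness must lie in the tail.

If the search succeeds, the phase ends as follows.

* We put a tail element outside $\mathrm{content}(\tau)$ into $U_b$ and stop enumerating $U_b$.
* We choose an $m$-element set $J_b\subseteq\{m,\dots,n-1\}$ whose marks occur as witnesses least often.
* We replace $\sigma$ by $\tau$ followed by the marks of $J_b$.
* We choose the next phase number so large that no witness found so far is a mark or tail element of a later phase.

Let $V$ be the set of all numbers that ever enter $\sigma$. Put $L_e=U_b$ if phase $b$ never ends, and $L_e=V$ if all phases end. In both cases $L_e$ is infinite.

*The learner $g$ fails.* Suppose that phase $b$ never ends and that $g$ satisfies $\mathbf{Caut_{Fin}Freq}_p$ on $T_b$. After its first correct guess, no guess is a finite subset of $L_e$. For long $\tau$, at least a fraction $1-\varepsilon$ of the guesses therefore have a witness. At least a fraction $\rho$ equal $L_e$ and have a witness in the tail. So the search succeeds, a contradiction.

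Suppose instead that all phases end. The limit of $\sigma$ is a text of $L_e$ passing through every chosen $\tau$. A guess with a witness can be correct only if that witness is a mark of $J_b$. At most a fraction $1-\rho$ of the times have a mark of phase $b$ as their witness. By averaging, at most a share $m/(n-m)$ of these belong to $J_b$. By (1), fewer than $\rho|\tau|$ of the guesses are correct. So $g$ has frequency at most $\rho<p$.

*A cautious learner.* The learner $h$ works in blocks of $n$ steps and uses the data seen at the start of the block. If there are none, it guesses $\emptyset$. Otherwise it reads off $e$ and the largest phase number $b$ in the data. Its $i$-th guess in the block is
$$\begin{cases}
U_b,&\text{if } i<m,\\
V,&\text{if phase } b \text{ ends and } i\in J_b,\\
\{\langle e,b,i\rangle\},&\text{otherwise.}
\end{cases}$$
An index for this set can be computed, because the mark belongs to $V$ in the second case. On every text of $L_e$, almost every block contains $m$ correct guesses.

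It remains to check that no guess is a proper subset of an earlier one.

* The empty set is guessed only at the beginning, and $L_e$ is the only infinite guess.
* A mark guessed in the third case lies in no other guessed set.
* A finite $U_b$ contains a tail element outside $V$, which lies in no other guessed set.
* Suppose $V$ is finite and is guessed. Then $L_e=U_b$ for a last phase $b$, and $V$ contains a mark of the preceding phase. The only guessed sets containing this mark are $V$ and $U_b$. Once $U_b$ has been guessed, $V$ is never guessed again.

Hence $\{L_e:e\in\mathbb N\}\in[\mathbf{CautFreq}_{m/n}]\setminus[\mathbf{Caut_{Fin}Freq}_p]$.

(ii) Use the same construction with a rational $\varepsilon\in(0,p)$, without marks, and without the requirement on tail witnesses. As before, a phase can run forever only if $g$ fails on $T_b$. If all phases end, no guess with a witness is correct, so $g$ has frequency at most $\varepsilon$.

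The learner $h$ now uses blocks of length two. Its first guess is $U_b$. Its second guess is $V$ if phase $b$ ends, and $\emptyset$ otherwise. It is exclusive and has frequency at least $\frac12$ on every $L_e$. ■

## Appendix D. Omitted Proofs of Section 4

**Proof of Theorem 12** For each probabilistic learner $g$ and each $k\ge1$, we construct a language that $g$ does not learn with probability $\frac1k$. The class $\mathcal L$ consists of these languages. Put $\varepsilon=1/(8k^2)$. We use the conventions of Appendix A.2.

*The construction.* Each call has a depth $j$ and a clopen set $U$. The outermost call has depth $0$, empty input and $U=\emptyset$. Calls return *reports* $(\tau,x,E)$. Here $E$ is clopen, $x\notin\mathrm{content}(\tau)$, and it has been verified that $x\in W_{g^\omega(\tau)}$ for all $\omega\in E$.

A call $\alpha$ runs through a list of all clopen sets $K$ in which each occurs infinitely often. For each $K$ it does the following.

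1. It appends a fresh number to $\sigma_\alpha$.
2. If $K\cap U=\emptyset$ and $\Pr(K)\ge\frac1{2k}$, it starts a subcall with depth $j+1$ and set $U\cup K$, and waits for a report $(\tau,x,E)$. If $\Pr(E\cap U)>j\varepsilon$, it returns this report. Otherwise it replaces $\sigma_\alpha$ by $\tau$ followed by all numbers created during the subcall, except $x$.

The search of $\alpha$ looks for a report with $\Pr(E\cap U)>j\varepsilon$. In this report, $x$ must have been created by $\alpha$ itself, and $\tau$ must be an initial segment of $\sigma_\alpha$ extending the input of $\alpha$.

The depth is at most $2k$, and the outermost call never returns because its set $U$ is empty. Let $\alpha$ be the survivor, with depth $j$ and set $U$. Let $T$ be the limit of $\sigma_\alpha$, and let $L=\mathrm{content}(T)$. This language is infinite. By (∗), it omits the number $x$ of every report received by $\alpha$.

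*The learner $g$ fails.* Let $C_t$ be the set of $\omega$ for which $g^\omega$ is correct on $T$ at all times from $t$ on. Let $C=\bigcup_tC_t$, and suppose $\Pr(C)\ge\frac1k$.

First, $\Pr(C\cap U)\le j\varepsilon\le\frac1{4k}$. Otherwise $\Pr(C_t\cap U)>j\varepsilon$ for all large $t$. Take such a $t$, let $\tau=T[t]$, and let $x\notin\mathrm{content}(\tau)$ be a number created by $\alpha$. Every $\omega\in C_t$ has $x\in W_{g^\omega(\tau)}$. The set of all $\omega$ with this property is an enumerable union of clopen sets. So the search of $\alpha$ would succeed.

Consequently $\Pr(C_t\setminus U)>\frac5{8k}$ for some $t$. Choose a clopen set $K$ disjoint from $U$ whose symmetric difference with $C_t\setminus U$ has measure less than $\varepsilon$. Then $\Pr(K)\ge\frac1{2k}$ and $\Pr(K\setminus C_t)<\varepsilon$.

At some point with $|\sigma_\alpha|\ge t$, the survivor treats $K$ and receives a report $(\tau,x,E)$, which it does not return. Thus
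$$\Pr(E\cap(U\cup K))>(j+1)\varepsilon\qquad\text{and}\qquad\Pr(E\cap U)\le j\varepsilon,$$
and so $\Pr(E\cap K)>\varepsilon$. But $\tau$ is an initial segment of $T$ of length at least $t$, and $x\notin L$. Hence $E\cap C_t=\emptyset$, contradicting $\Pr(K\setminus C_t)<\varepsilon$.

*Two guesses suffice.* To each finite set $D$ we assign two enumerable sets, its *slots*, which are initially empty. The list learner outputs indices for the slots of the content of its input.

When a call $\beta$ first satisfies $B_\beta\subseteq D\subseteq V_\beta$, it claims one slot of $D$ whose present content is a subset of $V_\beta$. For the rest of its life, it enumerates $V_\beta$ into that slot.

We show that such a slot exists. If $\beta$ has just started or executed step 1, then $D$ contains the number just created, and both slots are empty.

Otherwise $\beta$ has just absorbed a subcall, omitting a number $x$. Then $D$ contains a number created during that subcall. So each earlier claimant $\gamma$ is that subcall or one of its descendants, and $V_\gamma\subseteq V_\beta\cup\{x\}$.

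Suppose $x\in V_\gamma$. Since $B_\gamma\subseteq D$ and $x\notin D$, property (∗) shows that $\gamma$ was alive when $x$ was created. Thus $\gamma$ is the creator of $x$ or lies strictly between that creator and $\beta$. The calls in between only waited and then passed the report on, so they never acquired $x$. Hence $\gamma$ is the creator of $x$. At most one slot therefore contains $x$, and the other is available.

Now let $B_\alpha\subseteq D\subseteq L$. The survivor eventually claims a slot of $D$. No call claims it afterwards, since the ancestors of $\alpha$ never act again and later calls have markers outside $D$. So this slot equals $L$, and the list learner succeeds on every text of $L$.

Every other slot of a finite subset of $L$ is a finite union of finite sets $V_\gamma$. Reading out the lists in blocks of two therefore gives an exclusive $\mathbf{Freq}_{1/2}$-learner.

Finally, if $\mathcal L$ were a union of $n$ classes in $[\mathbf{Bc}]$, choosing one of their learners at random would succeed with probability at least $\frac1n$. ■
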